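\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Beating the permutation oracle is exponentially rare:\\
superefficiency in the compound estimation of normal means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of $n$ fixed normal means under squared error. The
oracle who knows the means up to a permutation bounds the risk of equivariant
procedures. For other procedures, the known bounds refer to an average or to a
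worst case. We prove a bound that holds at almost every point. For every mean
vector and every procedure, the total risk of the oracle is improved by $n\eps$
on a proportion at most $\exp(-c_0n\eps^6)$ of the arrangements of the vector,
with $c_0$ universal. If the empirical distribution of the means converges
weakly, and $\eps$ is below the Bayes risk of the limit, we find the exact
exponent of the largest possible proportion. It is the Wyner--Ziv
rate-distortion function. The same formula holds for experiments that are
continuous in total variation, with a bounded equicontinuous loss.

For bounded normal means, an improvement by $x$ is possible on a proportion at
most $Ce^{-x/C}$, whatever $n$ is. We find the sharp constant in this exponent
when $1\ll x\ll n$ and the limit is not degenerate. Still for bounded means, one
procedure attains the Wyner--Ziv exponent for all limits and all levels, and is
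nowhere worse than the oracle by more than $o(n)$.
\end{abstract}

\noindent\emph{Keywords:} Compound decision, Empirical Bayes, Oracle,
Superefficiency, Wyner--Ziv function.

\section{Introduction}

Let $Y_i=\theta_i+Z_i$, $i=1,\dots,n$, where the $Z_i$ are independent standard
normal and $\theta=(\theta_1,\dots,\theta_n)$ is fixed and unknown. This is the
compound decision (CD) problem of Robbins (1951). A procedure is any measurable
$\Delta:\R^n\to\R^n$. We work with its total risk,
\[
  R(\theta,\Delta)=\E\|\Delta(Y)-\theta\|^2 .
\]
For a distribution $G$ on the line, let $f_G=G*\varphi$ be the marginal density,
$\delta_G(y)=y+f_G'(y)/f_G(y)$ the Bayes rule, and $r(G)$ the Bayes risk. Let
$\Gn$ be the empirical distribution of $\theta$. The vectors
$\theta_\pi=(\theta_{\pi(1)},\dots,\theta_{\pi(n)})$, $\pi$ a permutation, are
the \emph{arrangements} of $\theta$.

Two oracles appear in the literature. The \emph{simple oracle} applies
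$\delta_{\Gn}$ to each coordinate, and has risk $nr(\Gn)$. The \emph{permutation
oracle} uses the Bayes rule for a uniformly random arrangement. His risk,
$R^*(\theta)\le nr(\Gn)$, is the same at all arrangements, and is the smallest
risk of a permutation equivariant procedure. For bounded means the two risks are
close, see Hannan and Robbins (1955), Greenshtein and Ritov (2009), Han and
Niles-Weed (2024), and Liang and Han (2025). They are then nearly attained by
empirical Bayes procedures, among them the one based on the nonparametric
maximum likelihood estimator (NPMLE); see Jiang and Zhang (2009), Brown and
Greenshtein (2009), and Ignatiadis and Kankanala (2026).

Ritov (2023) asked in what sense this proves optimality. The statistician is not
confined to simple rules, so the simple oracle is not, on the face of it, a lower
bound. Ritov replaced the oracle by a game in which Nature may randomize
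$\theta$, and obtained a bound that applies to every procedure. That bound, like
the regret bounds of Polyanskiy and Wu (2021), concerns an average or a worst
case. It allows a procedure to save a fixed fraction of the oracle's risk at half
of the arrangements, provided it pays at the other half. Such a possibility
matters, since a procedure that uses the order of the observations, or a
covariate, is not equivariant.

In the parametric theory, the local minimax theorem has a companion: Le Cam
(1953) proved that superefficiency is confined to a null set. This does not carry
over automatically to many parameters, cf.\ Brown, Low and Zhao (1997). Our aim
is to prove the companion theorem for the CD problem, and to measure the
exceptional set. Define
\begin{equation}\label{p}
  p(\theta,x)=\max_\Delta\ \frac1{n!}\,
  \#\bigl\{\pi:\ R(\theta_\pi,\Delta)\le R^*(\theta)-x\bigr\}.
\end{equation}
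Nothing is required of $\Delta$ in \eqref{p}. It may be designed for the values
in $\theta$, and may be arbitrarily bad at the other arrangements.

We have four results.
\begin{enumerate}
\item[(i)] If $\Gn\Rightarrow G$ and $0<\eps<r(G)$, then
$p(\theta,n\eps)=\exp\{-nW_G(\eps)+o(n)\}$, where $W_G$ is the rate-distortion
function of Wyner and Ziv (1976). No moment is assumed. The result extends to
continuous experiments with a bounded equicontinuous loss
(Theorem~\ref{th:WZ}).
\item[(ii)] If $|\theta_i|\le c$, then $p(\theta,x)\le C_ce^{-x/(2c^2+2)}$ for
all $n$ and $x$. If also $\Gn$ converges to a nondegenerate limit, we find the
exact exponent for $1\ll x\ll n$ (Theorem~\ref{th:bounded}).
\item[(iii)] For every $\theta\in\R^n$,
$p(\theta,n\eps)\le\exp(-c_0n\eps^6)$ (Theorem~\ref{th:all}). This covers Ritov's
example of many small clusters, where the two oracles are far apart. We do not
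claim that the power 6 is the best possible.
\item[(iv)] For bounded means, a single procedure attains the exponent in (i) for
all $G$ and $\eps$, at a cost of $o(n)$ elsewhere (Theorem~\ref{th:free}).
\end{enumerate}

Information-theoretic bounds that hold for most parameters, or for most sequences
of a type, are known for logarithmic loss, e.g., Weinberger, Merhav and Feder
(1994) and Barron and Hengartner (1998). The two halves of (i) adapt the converse
and the random coding argument of Wyner and Ziv. Here there is no encoder, the
source is a fixed list of values that may all be distinct, and the risk is
evaluated at each arrangement separately. The closest statistical work is that of
Han and Niles-Weed (2024) and Liang and Han (2025), who compare the two oracles
through the divergence between a permutation mixture and a product law. In our
terms, they treat the set of all arrangements. We use their divergence bound and
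follow their approach in (ii). For (iii) a product approximation is not
available. The proof there rests on an argument in the spirit of Aizenman and
Wehr (1990).

Throughout, $D$ is the Kullback--Leibler divergence and $I$ is mutual
information. A random parameter, scalar or vector, is denoted by $\xi$. The
constant $C$ may change from line to line.

\section{The size of the set of superefficiency}

The normal model plays a small role in this section. Let $Y_i\sim P_{\theta_i}$
be independent, $\theta_i\in\Theta$, and let the total loss be
$\sum_iL(\theta_i,\Delta_i(Y))$. We consider two cases.
\begin{enumerate}
\item[(N)] $\Theta=\R$, $P_\theta=N(\theta,1)$, and $L(\theta,d)=(d-\theta)^2$.
\item[(B)] $\Theta$ and the sample space are Polish, and $\theta\mapsto P_\theta$
is continuous in total variation. The loss is bounded and measurable, the
functions $L(\cdot,d)$ are equicontinuous, and $\inf_dL(\theta,d)=0$.
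\end{enumerate}
In both, $r(G)$ is the Bayes risk of one component, $R^*(\theta)$ is the Bayes
risk for a uniformly random arrangement, and $p$ is given by \eqref{p}. Let
$\rho(\theta,\delta)$ be the risk function of a rule for one component, and put
$P_H=\int P_\theta\,dH$.

For every $\gamma>0$ there is a class $\mathcal D_\gamma$ of such rules with three
properties. It contains a $\gamma$-Bayes rule for every prior. Its risk functions
are equicontinuous. Its losses have a common envelope whose second moment is
bounded in $\theta$. In case (B) take all rules. In case (N) take the rules with
$|\delta(y)-y|\le s$, for a large $s$. Indeed, $\delta_H(Y)-Y=-\E(Z\mid Y)$, so
by orthogonality and Jensen's inequality,
\begin{equation}\label{clip}
  \text{truncating $\delta_H(y)-y$ at $\pm s$ adds at most $\E(|Z|-s)_+^2$
  to the Bayes risk.}
\end{equation}
Weak convergence is uniform over bounded equicontinuous classes. Hence $r$ is
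bounded and weakly continuous, and $H\mapsto P_H$ is continuous from the weak
topology to total variation.

Let $\xi\sim G$ and $Y\sim P_\xi$. Let $U$ take finitely many values and be
independent of $Y$ given $\xi$, and let $H_U$ be the law of $\xi$ given $U$. The
\emph{gain} and the \emph{cost} of $U$ are
\[
  g(U)=r(G)-\E\,r(H_U),\qquad b(U)=I(\xi;U\mid Y)=I(\xi;U)-I(U;Y).
\]
The Wyner--Ziv function, at distortion $r(G)-\eps$, is
\[
  W_G(\eps)=\inf\{b(U):\ g(U)\ge\eps\}.
\]

\begin{theorem}\label{th:WZ}
Assume \textup{(N)} or \textup{(B)}. Let $\theta=\theta^{(n)}\in\Theta^n$ satisfy
$\Gn\Rightarrow G$, and let $x_n/n\to\eps\in(0,r(G))$. Then
$R^*(\theta)/n\to r(G)$, and
\[
  -\frac1n\log p(\theta,x_n)\longrightarrow W_G(\eps)\in(0,\infty).
\]
\end{theorem}

We begin with the elementary properties of $W_G$. Call $U$ \emph{regular} if its
kernel $q(u\mid\theta)=P(U=u\mid\xi=\theta)$ is continuous and bounded away from
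zero.

\begin{proposition}\label{pr:W}
$W_G$ is finite, positive and continuous on $(0,r(G))$. The gain and the cost of
any $U$ can be approximated by those of a regular one.
\end{proposition}

\begin{proof}
Take a fine finite partition of a compact set of large $G$-measure, and add the
complement as one more cell. The cell of $\xi$ has gain close to $r(G)$, so $W_G$
is finite. Choosing between two variables by an independent coin shows that $W_G$
is convex, hence continuous.

Let $U'$ be drawn, given $(\xi,Y)$, from the law of $U$ given $Y$. The divergence
between the laws of $(\xi,Y,U)$ and $(\xi,Y,U')$ is $b(U)$. Let
$\delta_u\in\mathcal D_\gamma$ be $\gamma$-Bayes for $H_u$. The randomized rule
$\delta_{U'}(Y)$ has risk at least $r(G)$. The Cauchy--Schwarz and Pinsker
inequalities give $g(U)\le\gamma+C_\gamma b(U)^{1/4}$, so $W_G$ is positive.

Finally, regular kernels are dense in $L_1(G)$. A small change of the kernel
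moves the law of $(\xi,Y,U)$ little in total variation. By the envelope condition
it changes the gain little. It changes the cost little, because the cost is a
difference of two conditional entropies of a finite variable.
\end{proof}

The next lemma reduces a set of arrangements to a problem with one component. We
attach to every $Y_i$ an auxiliary variable $X_i$, which the statistician does
not see. The pairs $(X_i,Y_i)$ are independent given the parameters, with laws
$\widetilde P_{\theta_i}$. Let $\overline P$ be their joint law under a uniformly
random arrangement, and put
\[
  K_n=D\bigl(\overline P\,\big\|\,\widetilde P_{\Gn}^{\otimes n}\bigr),\qquad
  B_G(H)=\int D\bigl(\widetilde P_H(\cdot\mid y)\,\big\|\,
  \widetilde P_G(\cdot\mid y)\bigr)\,dP_H(y),
\]
where $\widetilde P_H(\cdot\mid y)$ is the law of $X$ given $Y=y$ under the prior
$H$.

\begin{lemma}\label{le:converse}
Let $S$ be a set of $n!\,p>0$ permutations, and let $\bar R$ be the average of
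$R(\theta_\pi,\Delta)$ over $S$. There is a random distribution $H$, which does
not depend on the choice of $X$, such that
\[
  \E H=\Gn,\qquad n\,\E\,r(H)\le\bar R,\qquad
  n\,\E B_{\Gn}(H)\le\log(1/p)+K_n .
\]
\end{lemma}

\begin{proof}
Let $\xi=\theta_\pi$ with $\pi$ uniform on $S$, and let $Q$ be the resulting law
of the $n$ pairs. Let $H_i$ be the law of $\xi_i$ given $Y_{-i}=(Y_j)_{j\ne i}$.
Let $H$ be $H_i$ at a uniformly chosen index. Then $\E H=\Gn$. Given $Y_{-i}$,
the triple $(\xi_i,X_i,Y_i)$ follows the one-component model with prior $H_i$,
and $\Delta_i$ is a rule based on $Y_i$. This gives the second claim.

The density of $\overline P$ with respect to $\widetilde P_{\Gn}^{\otimes n}$ is
bounded by $n^n/n!$ and is symmetric in the $n$ pairs. Its logarithm therefore
has the same mean, $K_n$, under every arrangement. Since $Q\le\overline P/p$,
\[
  D\bigl(Q\,\big\|\,\widetilde P_{\Gn}^{\otimes n}\bigr)
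  =D(Q\,\|\,\overline P)+K_n\le\log(1/p)+K_n .
\]
Condition on $Y$, and recall that divergence from a product law is at least the
sum of the marginal divergences. The left side is thus at least
\[
  \sum_i\E\,D\bigl(Q_{X_i\mid Y}\,\big\|\,\widetilde P_{\Gn}(\cdot\mid Y_i)\bigr)
  =\sum_i\E B_{\Gn}(H_i).\qedhere
\]
\end{proof}

To bound $K_n$, expand it by the chain rule. By convexity, the $i$th term
increases if we condition also on $\xi_1,\dots,\xi_{i-1}$. Hence
\begin{equation}\label{Kn}
  K_n\le\sum_{k=1}^n\E\,D\bigl(\widetilde P_{G^{(k)}}\,\big\|\,
  \widetilde P_{\Gn}\bigr),
\end{equation}
where $G^{(k)}$ is the empirical distribution of $k$ values sampled from $\theta$
without replacement.

In the other direction we have:

\begin{lemma}\label{le:code}
Let $\Gn\Rightarrow G$, and let $U$ be regular, with gain $g$ and cost $b$. Let
$m=m_n\to\infty$. Assume either that $m=n$, or that $m\le n$ and we are in case
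\textup{(N)} with uniformly bounded means. For every $\gamma>0$ and all large $n$
there is a procedure $\Delta$ such that
\begin{equation}\label{good}
  R(\theta_\pi,\Delta)\le nr(\Gn)-m(g-2\gamma)
\end{equation}
for a proportion at least $e^{-m(b+5\gamma)}$ of the permutations.
\end{lemma}

\begin{proof}
Let $\nu(u)=P(U=u)$. Fix a version of $\nu(u\mid y)=P(U=u\mid Y=y)$ that is
bounded away from zero. Let $\delta_u\in\mathcal D_\gamma$ be $\gamma$-Bayes for
$H_u$. A \emph{code} $\mathcal C$ is a list of
$N=\lceil e^{m(I(U;Y)-2\gamma)}\rceil$ words $(u_1,\dots,u_m)$. The procedure
$\Delta_{\mathcal C}$ selects a word that maximizes the score
$\prod_{i\le m}\nu(u_i\mid Y_i)/\nu(u_i)$. It then uses $\delta_{u_i}(Y_i)$ for
$i\le m$, and $\delta_{\Gn}(Y_i)$ for $i>m$.

Let $\pi$ be uniform and $\xi=\theta_\pi$. We compare two laws of
$(\pi,\mathcal C)$. Under $\mathbb P$, all letters are i.i.d.\ $\nu$ and
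independent of $\pi$. Under $\mathbb Q$, one word, at a uniformly chosen place
$J$ in the list, is replaced by independent letters $u_i\sim q(\cdot\mid\xi_i)$.
Then
\[
  \frac{d\mathbb Q}{d\mathbb P}
  =\frac1N\sum_{u\in\mathcal C}\ \prod_{i\le m}\frac{q(u_i\mid\xi_i)}{\nu(u_i)}.
\]

Work under $\mathbb Q$, and let $u$ be the $J$th word. The values
$\xi_1,\dots,\xi_m$ are a sample without replacement from $\Gn$. By Chebyshev's
inequality, in probability,
\[
  \frac1m\sum_{i\le m}\log\frac{\nu(u_i\mid Y_i)}{\nu(u_i)}\to I(U;Y),\qquad
  \frac1m\sum_{i\le m}\log\frac{q(u_i\mid\xi_i)}{\nu(u_i)}\to I(\xi;U),
\]
since the terms are bounded and their conditional means are continuous in
$\xi_i$. In the same way,
\[
  \sum_{i\le m}\rho(\xi_i,\delta_{u_i})\le m\bigl(r(G)-g+\gamma\bigr)+o_P(m),
  \qquad
  \sum_{i>m}\rho(\xi_i,\delta_{\Gn})=nr(\Gn)-mr(G)+o_P(m).
\]
For the last relation, subtract the first $m$ terms from the total $nr(\Gn)$. If
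$m=n$, it only says that $r(\Gn)\to r(G)$.

The score of any other word has mean one. By Markov's inequality, the probability
that one of them exceeds $e^{m(I(U;Y)-\gamma)}$ is at most $e^{-m\gamma}$. So the
conditional probability $e_n$, given $(\pi,\mathcal C,J)$, that a wrong word is
selected tends to zero in probability. A wrong selection adds at most
$Cm\sqrt{e_n}$ to the risk. Hence $\Delta_{\mathcal C}$ satisfies \eqref{good}
with $\mathbb Q$-probability tending to one.

The words other than the $J$th contribute $O_P(1)$ to $d\mathbb Q/d\mathbb P$.
Therefore $d\mathbb Q/d\mathbb P\le e^{m(b+4\gamma)}$ with
$\mathbb Q$-probability tending to one. It follows that \eqref{good} has
$\mathbb P$-probability at least $\frac12e^{-m(b+4\gamma)}$. Under $\mathbb P$
the code is independent of $\pi$, so some fixed code does as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:WZ}]
We first prove the following. Suppose that along a subsequence there are sets of
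proportion $p_n$, and procedures whose average risk on them is at most
$n(r(G)-\eps'+o(1))$, where $0<\eps'<r(G)$. If $n^{-1}\log(1/p_n)\to w$, then
\begin{equation}\label{claim}
  w\ge W_G(\eps').
\end{equation}

Let $H^{(n)}$ be given by Lemma~\ref{le:converse}. The means $\E H^{(n)}=\Gn$ are
tight, so the laws of $H^{(n)}$ are tight. Along a further subsequence,
$H^{(n)}$ converges in law to some $H$, with $\E H=G$ and
$\E\,r(H)\le r(G)-\eps'$. Given $H$, let $\xi\sim H$ and $Y\sim P_\xi$.

Let $X$ take finitely many values, with probabilities that are continuous in the
parameter, independently of $Y$ given the parameter. We claim that $K_n=o(n)$.
Since $G^{(k)}\le(n/k)\Gn$, the $k$th term of \eqref{Kn} is at most
\[
  \bigl(1+\log(n/k)\bigr)\,
  \E\bigl\|\widetilde P_{G^{(k)}}-\widetilde P_{\Gn}\bigr\|_1 .
\]
The expectation tends to zero as $k\to\infty$, uniformly in $n\ge k$, because
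both priors approach $G$. This proves the claim.

Let $h(H)$ be the conditional entropy of $X$ given $Y$ under the prior $H$. It is
a bounded and weakly continuous function of $H$. As $\E H^{(n)}=\Gn$, we have
$\E B_{\Gn}(H^{(n)})=h(\Gn)-\E h(H^{(n)})$. In the limit,
Lemma~\ref{le:converse} gives
\[
  I(X;H\mid Y)=h(G)-\E h(H)\le w .
\]
Now take increasing compact sets whose union has $G$-measure one. By a partition
of unity, let $X^{(k)}$ be a variable as above, with values in $\Theta$, that is
within $1/k$ of $\xi$ whenever $\xi$ is in the $k$th set. Its conditional laws
given $(H,Y)$, and given $Y$, converge weakly to those of $\xi$, almost surely.
By the lower semicontinuity of $D$ and Fatou's lemma, $I(\xi;H\mid Y)\le w$.

Finally, let $U_k$ be the cell of $H$ in increasing finite partitions that
generate the Borel sets. Then $b(U_k)\le w$. By martingale convergence,
$H_{U_k}=\E(H\mid U_k)\Rightarrow H$, so $\liminf g(U_k)\ge\eps'$. The
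continuity of $W_G$ gives \eqref{claim}.

Apply \eqref{claim} to the set of all permutations, for which $w=0$. Since
$W_G>0$, we get $\liminf R^*(\theta)/n\ge r(G)$. As $R^*(\theta)\le nr(\Gn)$,
this proves $R^*(\theta)/n\to r(G)$. Applying \eqref{claim} to the optimal sets
in \eqref{p} now gives
$\liminf n^{-1}\log(1/p(\theta,x_n))\ge W_G(\eps)$. For the reverse inequality,
Proposition~\ref{pr:W} provides a regular $U$ with gain larger than $\eps$ and
cost arbitrarily close to $W_G(\eps)$. Use Lemma~\ref{le:code} with $m=n$.
\end{proof}

\begin{example}
In case (N), let $G=N(0,v)$, so that $r=r(G)=v/(1+v)$. Given $Y$, $\xi$ is normal
with variance $r$. The maximum entropy bound gives
$b(U)\ge\frac12\log\{r/(r-g(U))\}$. Equality is approached by quantizing $\xi$
plus an independent normal error, as in Wyner (1978). Thus, for $0<\beta<1$, the
largest proportion of arrangements on which a procedure can have $\beta$ times
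the oracle's risk is
\[
  \beta^{\,n/2}\,e^{o(n)},
\]
whatever $v>0$ is.
\end{example}

\begin{remark}
A code with one word is an ordinary covariate. It yields the gain $g(U)$ on a set
with exponent $I(\xi;U)$. The procedure of Lemma~\ref{le:code} carries
exponentially many candidate covariates, and lets the data identify the relevant
one. This lowers the exponent by $I(U;Y)$. The theorem says that no other device
lowers it further.
\end{remark}

\section{Small improvements when the means are bounded}

From here on the model is (N). Theorem~\ref{th:WZ} concerns improvements of order
$n$. For bounded means, even an improvement by a large constant is rare. For $G$
and $H$ on $[-c,c]$ let
\[
  A_G(H)=\int(\delta_H-\delta_G)^2f_H ,\qquad
  \kappa(G)=\inf_{H\ne G}\frac{D(H\|G)-D(f_H\|f_G)}{A_G(H)} .
\]
Here $A_G(H)$ is the regret of using $\delta_G$ when the prior is $H$. It is
positive for $H\ne G$. Note that $\kappa(G)<\infty$ unless $G$ is a point mass.

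\begin{theorem}\label{th:bounded}
Let $\theta\in[-c,c]^n$.
\begin{enumerate}
\item[(a)] For every $n$, every $x\ge0$ and every procedure $\Delta$,
\[
  \frac1{n!}\,\#\bigl\{\pi:\ R(\theta_\pi,\Delta)\le nr(\Gn)-x\bigr\}
  \le C_c\exp\Bigl(-\frac{x}{2c^2+2}\Bigr),
\]
where $C_c$ depends only on $c$. The same bound holds for $p(\theta,x)$.
\item[(b)] Suppose $\Gn\Rightarrow G$, where $G$ is not a point mass. If
$x_n\to\infty$ and $x_n/n\to0$, then
\[
  -\frac1{x_n}\log p(\theta,x_n)\longrightarrow\kappa(G).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $0<\tau<1$, generate the data in two steps,
$X_i=\theta_i+\sqrt\tau Z_i'$ and $Y_i=X_i+\sqrt{1-\tau}\,Z_i''$. Write
$D_\tau(H,G)=D\bigl(H*N(0,\tau)\,\|\,G*N(0,\tau)\bigr)$. By the chain rule,
$B_G(H)=D_\tau(H,G)-D_1(H,G)$. Put
\[
  \kappa_\tau(G)=\inf_{H\ne G}\frac{D_\tau(H,G)-D_1(H,G)}{A_G(H)} .
\]

Han and Niles-Weed (2024, Corollary 1.3) proved the following. For unit variance
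normal observations with means in $[-\mu,\mu]$, the $\chi^2$ divergence of the
permutation mixture from the product of its marginals is bounded by a constant
that depends only on $\mu$. Since $X$ is sufficient for $(X,Y)$, rescaling gives
$K_n\le C(c,\tau)$. If $\E H=\Gn$, then
$\E A_{\Gn}(H)=r(\Gn)-\E\,r(H)$. So if $p$ is the proportion in (a),
Lemma~\ref{le:converse} yields
\begin{equation}\label{linear}
  \log(1/p)\ge\kappa_\tau(\Gn)\,x-C(c,\tau).
\end{equation}

Take $\tau=1/2$. Given $Y=y$, $X$ is $(y+\xi)/2$ plus an independent $N(0,1/4)$
variable. By Hoeffding's lemma it is sub-Gaussian with variance factor
$(c^2+1)/4$. Replacing $G$ by $H$ shifts its conditional mean by
$(\delta_H(y)-\delta_G(y))/2$. By the variational formula for $D$, a shift $s$ in
the mean of a law with variance factor $v$ costs at least $s^2/2v$ in
divergence. Hence $\kappa_{1/2}\ge1/(2c^2+2)$, and (a) follows.

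In Appendix~\ref{app} we show that
$\sup_\tau\liminf_n\kappa_\tau(\Gn)\ge\kappa(G)$. With \eqref{linear}, this gives
$\liminf x_n^{-1}\log(1/p(\theta,x_n))\ge\kappa(G)$.

Conversely, let $H$ nearly attain $\kappa(G)$. By truncation and normalization we
may assume that $dH/dG$ is bounded. For a small $\alpha$, let $H_U$ equal $H$
with probability $\alpha$, and $(G-\alpha H)/(1-\alpha)$ otherwise. Then
\[
  g(U)\ge\alpha A_G(H),\qquad
  b(U)=\alpha\{D(H\|G)-D(f_H\|f_G)\}+O(\alpha^2).
\]
By Proposition~\ref{pr:W}, there is a regular $U$ for which $b/g$ exceeds
$\kappa(G)$ by as little as we wish. Part (a), applied to the permutation oracle,
recovers the known bound
\begin{equation}\label{gap}
  0\le nr(\Gn)-R^*(\theta)\le C_c' .
\end{equation}
Now use Lemma~\ref{le:code} with $m=\lceil(x_n+C_c')/(g-2\gamma)\rceil$, and let
$\gamma\to0$.
\end{proof}

\begin{remark}
Let $\theta_1,\theta_2,\dots$ be exchangeable, with values in $[-c,c]$, and let
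$\Delta_n$ be any procedures. By (a) and the Borel--Cantelli lemma, almost every
sequence satisfies
\[
  R\bigl((\theta_1,\dots,\theta_n),\Delta_n\bigr)>nr(\Gn)-(2c^2+3)\log n
  \quad\text{for all large }n .
\]
\end{remark}

\begin{remark}\label{re:two}
The order $1/c^2$ in (a) is right for large $c$. Let $G$ be uniform on $\pm c$,
$c\ge1$, so that $f_G(y)=e^{-c^2/2}\varphi(y)\cosh(cy)$. Let $H$ be the point
mass at $c$. The numerator in $\kappa(G)$ is then the conditional entropy of
$\xi$ given $Y$, which is of order $e^{-c^2/2}/c$. The denominator is $r(G)$,
which is of order $ce^{-c^2/2}$. So $\kappa(G)\le C/c^2$. In particular, no bound
of the form $Ce^{-x/C}$ holds for all $\theta$.
\end{remark}

\section{The permutation oracle is a bound for arbitrary means}

So far we relied on the closeness of the permutation mixture to a product law.
This fails when the means form many separated clusters of bounded size, as in
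Ritov's example. The two oracles then differ by an amount of order $n$, and only
the permutation oracle can be a bound.

\begin{theorem}\label{th:all}
There is a universal $c_0>0$ such that for every $n$, every $\theta\in\R^n$ and
every $x>0$,
\[
  p(\theta,x)\le\min\Bigl\{2\exp\Bigl(-\frac{x}{\sqrt{8n}}\Bigr),\
  \exp\bigl(-c_0\,n\,(x/n)^6\bigr)\Bigr\}.
\]
\end{theorem}

All constants in this section are universal. We let the precision vary,
$Y=\xi+Z/\sqrt t$, and write $R^*_t$ and $r_t$ for the corresponding risks. They
do not increase with $t$. We use the mismatched estimation formula of Verd\'u
(2010). Let $Q$ and $P$ be finitely supported priors on $\R^n$, and let $Q_t$ and
$P_t$ be the laws of $Y$ at precision $t$. Then
\begin{equation}\label{verdu}
  D(Q_t\|P_t)=\frac12\int_0^t\bigl\{M_s(Q,P)-M_s(Q,Q)\bigr\}\,ds ,
\end{equation}
where $M_s(Q,P)$ is the risk under $Q$, at precision $s$, of the Bayes rule for
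$P$. The integrand is nonnegative.

By \eqref{verdu}, the theorem is tied to the behavior of $R_t^*$ just above
$t=1$. For a general prior, the Bayes risk can fall by an amount of order $n$
when the precision grows by $o(1)$. A good error correcting code is an example.
The main step is to show that this never happens to a permutation prior.

\begin{proposition}\label{pr:cont}
For every $\theta\in\R^n$ and $0<\eta\le1$,
$R_1^*(\theta)-R^*_{1+\eta}(\theta)\le Cn\eta^{1/5}$.
\end{proposition}

We need two lemmas. The first measures the value of side information for the
observations that fall in a given window.

\begin{lemma}\label{le:identity}
Let $\xi$ take finitely many values in $\R^n$, let $Y=\xi+Z$, and let $V$ be a
function of $\xi$. Put $\hat\xi=\E(\xi\mid Y)$, $\hat\xi^V=\E(\xi\mid Y,V)$ and
$T=-\log P(V\mid Y)$. For any bounded Lipschitz function $\chi$,
\[
  \E\sum_i\chi(Y_i)\bigl(\hat\xi^V_i-\hat\xi_i\bigr)^2
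  =\E\Bigl[T\sum_i\bigl\{\chi(Y_i)(Z_i^2-1)-\chi'(Y_i)Z_i\bigr\}\Bigr].
\]
Given $\xi$, the terms in braces are independent and have mean zero.
\end{lemma}

\begin{proof}
Let $f_v(y)$ be the joint density of $(V,Y)$, $f=\sum_vf_v$, and
$\ell_v=\log(f_v/f)$. By Tweedie's formula,
$\partial_i\ell_V(Y)=\hat\xi^V_i-\hat\xi_i$. Since
$\sum_vf_v\,\partial_i\ell_v=0$,
\[
  \sum_v\int\chi(y_i)(\partial_i\ell_v)^2f_v
  =\sum_v\int\chi(y_i)\,\partial_i\ell_v\,\partial_if_v
  =-\sum_v\int\ell_v\,\partial_i\bigl(\chi(y_i)\partial_if_v\bigr).
\]
There are no boundary terms, as $\ell_v$ grows at most linearly. The operator
$\partial_i\chi(y_i)\partial_i$ multiplies the $N(\xi,I)$ density by the $i$th
term in braces, and the product integrates to zero. Both claims follow.
\end{proof}

\begin{lemma}\label{le:log}
If $T,T'\ge0$ and $\E e^{T-T'}\le1$, then
$\|T\|_2\le\|T'\|_2+\sqrt{2\E T'}$.
\end{lemma}

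\begin{proof}
Since $u_+^2\le2(e^u-1-u)$, we have $\E(T-T')_+^2\le2\E T'$. Also
$0\le T\le T'+(T-T')_+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cont}]
Put $\alpha=\eta^{1/5}$. We may assume $\alpha\le1/4$, since $R_1^*\le n$. Let
$l=\alpha^{-5}$ and $m_0=\alpha^{-8}$. Cut the line into blocks
$B=[u+kl,u+(k+1)l)$, $k\in\mathbb Z$. Let $\theta_B$ be the vector of the means
in $B$, $m_B$ their number, and $G_B$ their empirical distribution. The number of
means near the ends of $B$ is measured by
\[
  h_B=\sum_{j=1}^ne^{-\operatorname{dist}(\theta_j,\partial B)} .
\]
Averaging over $u\in[0,l)$ shows that $u$ can be chosen with
$\sum_Bh_B\le4n/l$. By the normal tail bound,
\begin{equation}\label{intruders}
  \sum_{j:\,\theta_j\notin B}
  \E\bigl[(1+Z_j^4)\,\ind\{\operatorname{dist}(\theta_j+Z_j,B)\le1\}\bigr]
  \le Ch_B .
\end{equation}
Call $B$ \emph{light} if $m_B\le m_0$, and \emph{heavy} otherwise. We compare
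both risks with
\[
  \Sigma=\sum_{B\text{ light}}R_1^*(\theta_B)+\sum_{B\text{ heavy}}m_B\,r_1(G_B).
\]

\emph{Step 1: $R_1^*(\theta)\le\Sigma+C\alpha n$.} Let $\xi$ be a uniformly
random arrangement and $t=1$. Then $R_1^*(\theta)=\sum_BS_B$, where
\[
  S_B=\E\sum_i\ind\{Y_i\in B\}(\hat\xi_i-\xi_i)^2 .
\]
The weights are functions of $Y$. So $S_B$ can only increase if $\hat\xi$ is
replaced by another function of $Y$.

For a heavy block, replace it by the rule $\delta_{G_B}$, truncated as in
\eqref{clip} with $s=1/\alpha$. The coordinates with $\xi_i\in B$ contribute at
most $m_B(r_1(G_B)+C\alpha)$. By \eqref{intruders}, the others contribute at most
$C\alpha^{-2}h_B$. These last terms add up to at most $C\alpha^3n$.

For a light block, let $V=\{i:\xi_i\in B\}$ and
$\chi(y)=(1-\operatorname{dist}(y,B))_+$. Let $\Gamma_B$ be the left side of the
identity in Lemma~\ref{le:identity}. Someone who knows $V$ can apply the
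permutation oracle of $\theta_B$ to the coordinates in $V$, and use $Y_i$
elsewhere. By orthogonality and \eqref{intruders},
\[
  S_B\le\Gamma_B+\E\sum_i\ind\{Y_i\in B\}(\hat\xi_i^V-\xi_i)^2
  \le\Gamma_B+R_1^*(\theta_B)+Ch_B .
\]

We bound $\Gamma_B$ in two ways. First,
$\E[(\hat\xi_i^V-\hat\xi_i)^2\mid Y]\le\E(Z_i^2\mid Y)$, so
\begin{equation}\label{G1}
  \Gamma_B\le C(m_B+h_B).
\end{equation}
Second, let $\sigma(y)$ be the distance of $y$ from $\partial B$, with a positive
sign in $B$ and a negative sign outside. Guess $V$ by including each $i$
independently, with probability $1/(1+e^{-\sigma(Y_i)})$. Let $e^{-T'}$ be the
probability that this guess gives to the true $V$. Then $\E e^{T-T'}\le1$. As
$\sigma$ is 1-Lipschitz,
\[
  T'\le\sum_ie^{-\operatorname{dist}(\xi_i,\partial B)+|Z_i|},
\]
so $\|T'\|_2\le Ch_B$. Lemma~\ref{le:log} gives
$\|T\|_2\le C(h_B+\sqrt{h_B})$. By \eqref{intruders}, the sum that multiplies $T$
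in Lemma~\ref{le:identity} has second moment at most $C(m_B+h_B)$. Hence
\begin{equation}\label{G2}
  \Gamma_B\le C\bigl(h_B+\sqrt{h_B}\bigr)\sqrt{m_B+h_B}.
\end{equation}
Use \eqref{G1} if $h_B\ge m_B$, and \eqref{G2} otherwise. In both cases
$\Gamma_B\le C(\sqrt{m_0}\,h_B+\sqrt{m_Bh_B})$. By Cauchy--Schwarz, the sum over
the light blocks is at most $Cn(\sqrt{m_0}/l+1/\sqrt l)\le C\alpha n$.

\emph{Step 2: $R^*_{1+\eta}(\theta)\ge\Sigma-C\alpha n$.} If the block of every
$\xi_i$ is revealed, the blocks become independent problems. Therefore
$R^*_{1+\eta}(\theta)\ge\sum_BR^*_{1+\eta}(\theta_B)$.

For any finitely supported prior $Q$ on $\R^m$, and $m\zeta^2\le1/2$,
\begin{equation}\label{lip}
  M_1(Q,Q)-M_{1+\zeta}(Q,Q)\le C\zeta m^{3/2}.
\end{equation}
To see this, use at precision 1 the rule that is Bayes at precision $1+\zeta$.
At precision $1+\zeta$ its loss is $\|Z-\E(Z\mid Y)\|^2/(1+\zeta)$, with second
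moment at most $Cm^2$. The $\chi^2$ divergence of the noise at precision 1 from
the noise at precision $1+\zeta$ is $(1-\zeta^2)^{-m/2}-1\le Cm\zeta^2$. Now
apply Cauchy--Schwarz.

For a light block, \eqref{lip} with $\zeta=\eta$ gives
$R^*_{1+\eta}(\theta_B)\ge R_1^*(\theta_B)-C\alpha m_B$, because
$\eta\sqrt{m_0}=\alpha$.

Consider a heavy block, with $m=m_B$. Let $\varphi_1,\dots,\varphi_m$ be the
densities of its observations at precision $t=1+2\alpha$, and let $\bar\varphi$
be their average. Apply \eqref{Kn} with no auxiliary variable, and bound $D$ by
$\chi^2$. Sampling without replacement does not increase a variance, so
\[
  K_m\le\sum_{k=1}^m\frac1k\int\frac{m^{-1}\sum_j\varphi_j^2}{\bar\varphi}
  \le(1+\log m)\int\max_j\varphi_j\le Cl\log m .
\]
Now use \eqref{verdu}, with $Q$ uniform on the arrangements of $\theta_B$ and
$P=G_B^{\otimes m}$. The integrand is $mr_s(G_B)-R_s^*(\theta_B)$. Keeping only
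$1+\alpha\le s\le1+2\alpha$, and using monotonicity in $s$, we get
\[
  \frac\alpha2\bigl\{mr_{1+2\alpha}(G_B)-R^*_{1+\eta}(\theta_B)\bigr\}
  \le Cl\log m .
\]
By \eqref{lip} in dimension one, $r_{1+2\alpha}\ge r_1-C\alpha$. Since $m>m_0$,
\[
  \frac{l\log m}{\alpha m}\le8\alpha^2\log(1/\alpha)\le8\alpha .
\]
Hence $R^*_{1+\eta}(\theta_B)\ge m\,r_1(G_B)-C\alpha m$. Summing over the blocks
completes Step 2, and the two steps give the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
We may assume $p=p(\theta,x)>0$, and then $x\le n$. Put $\Lambda=\log(1/p)$. Let
$P$ be the uniform prior on all arrangements, and $Q$ the uniform prior on an
optimal set in \eqref{p}. Then $Q\le e^\Lambda P$ and
$M_1(Q,Q)\le R_1^*(\theta)-x$. The permutation oracle has constant risk, so
$M_s(Q,P)=R_s^*(\theta)$ for all $s$.

Let $C\ge1$ be the constant of Proposition~\ref{pr:cont}, and take
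$\eta=\{x/(2Cn)\}^5$. For $1\le s\le1+\eta$, the integrand in \eqref{verdu} is at
least
\[
  R^*_{1+\eta}(\theta)-M_1(Q,Q)\ge x-Cn\eta^{1/5}=x/2 .
\]
Therefore $\Lambda\ge D(Q_{1+\eta}\|P_{1+\eta})\ge\eta x/4$. This is the second
bound.

For the first bound, let $q$ and $f$ be the densities of $Q_1$ and $P_1$, and let
$\ell=\log(q/f)\le\Lambda$. Write $\nabla^2$ for the Laplacian. By Tweedie's
formula and integration by parts,
\[
  x\le M_1(Q,P)-M_1(Q,Q)=\int\|\nabla\ell\|^2q
  =-\int\ell\,\nabla^2q+\int\frac{\nabla^2f}{f}\,q .
\]
The function $\nabla^2f/f$ is symmetric. Its mean under $q$ is thus its mean
under $f$, which is zero. The remaining term equals
$\E_Q[(\Lambda-\ell(Y))(\|Z\|^2-n)]$. Apply Cauchy--Schwarz, and
Lemma~\ref{le:log} with $T=\Lambda-\ell(Y)$ and $T'=\Lambda$. We obtain
\[
  x\le\sqrt{2n}\,\bigl(\Lambda+\sqrt{2\Lambda}\bigr)
  \le\sqrt{2n}\,(2\Lambda+1/2),
\]
so $\Lambda\ge x/\sqrt{8n}-1/4$.
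\end{proof}

\noindent\textbf{The game:} Let $S$ be a set of arrangements of $\theta$, known
to both players. Nature chooses a point of $S$, the statistician chooses a
procedure, and the payoff is the risk. The permutation oracle's rule shows that
the minimax risk is at most $R^*(\theta)$. By Theorem~\ref{th:all}, it is
$R^*(\theta)-o(n)$ whenever $S$ contains a proportion $e^{-o(n)}$ of the
arrangements, whatever $\theta$ and $S$ are. Thus Nature does not need the
i.i.d.\ strategy, or any symmetry, to enforce the bound. By
Theorem~\ref{th:WZ}, and since $W_G(\eps)\to0$ as $\eps\to0$ by convexity,
$e^{-o(n)}$ cannot be replaced by $e^{-\gamma n}$ for any $\gamma>0$.

\section{The NPMLE decision and the price of superefficiency}

Hodges' estimator pays for its superefficiency at nearby points. In the CD
problem with bounded means there is no such price at order $n$, even for the
largest possible sets.

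\begin{theorem}\label{th:free}
Fix $c$. There are procedures $\Delta_n$, depending only on $n$ and $c$, with the
following properties.
\begin{enumerate}
\item[(a)] $R(\theta,\Delta_n)\le R^*(\theta)+o(n)$, uniformly in
$\theta\in[-c,c]^n$.
\item[(b)] If $\theta\in[-c,c]^n$, $\Gn\Rightarrow G$ and $0<\eps<r(G)$, then
\[
  \frac1{n!}\,\#\bigl\{\pi:\ R(\theta_\pi,\Delta_n)\le R^*(\theta)-n\eps\bigr\}
  =\exp\{-nW_G(\eps)+o(n)\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the multisets $\vartheta$ of $n$ points from the grid
$n^{-2/3}\mathbb Z\cap[-c,c]$. For each of them, and each $x\in\{0,1,\dots,n\}$,
fix a procedure that attains $p(\vartheta,x)$. We may take its values in
$[-c,c]^n$. This gives a list $\Delta^1,\dots,\Delta^N$ with
$\log N=O(n^{2/3}\log n)$.

We select from the list by splitting the noise, as in Brown, Greenshtein and
Ritov (2013). Let $\alpha=1/\log n$, $s=\sqrt{1+\alpha^2}$, and let $Z'$ be an
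independent standard normal vector. The vectors $Y'=(Y+\alpha Z')/s$ and
$Y''=Y-Z'/\alpha$ are independent. Let $J$ minimize $\|\Delta^j(Y')-Y''\|$, and
put $\Delta_n(Y)=\E(\Delta^J(Y')\mid Y)$. For every $j$,
\[
  \|\Delta^J(Y')-\theta\|^2\le\|\Delta^j(Y')-\theta\|^2
  +2\bigl\langle\Delta^J(Y')-\Delta^j(Y'),\,Y''-\theta\bigr\rangle .
\]
Given $Y'$, the bound on the maximum of $N$ normal variables shows that the last
term has mean $O(\alpha^{-1}\sqrt{n\log N})=o(n)$.

Let $\vartheta$ be $\theta/s$ rounded toward zero to the grid. The law of $Y'$ is
within $n^{-1/6}$ of $N(\vartheta,I)$ in total variation. The loss is at most
$4c^2n$, and $\max_i|\theta_i-\vartheta_i|\to0$ uniformly. With Jensen's
inequality, we conclude that uniformly in $\theta$ and $\pi$,
\[
  R(\theta_\pi,\Delta_n)\le\min_jR(\vartheta_\pi,\Delta^j)+o(n).
\]
By \eqref{gap} and the uniform continuity of $r$ on the distributions on
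$[-c,c]$, we have $R^*(\vartheta)=R^*(\theta)+o(n)$ uniformly. Since
$p(\vartheta,0)=1$, the entry $(\vartheta,0)$ of the list gives (a). For (b), use
the entry $(\vartheta,\lceil n(\eps+\gamma)\rceil)$, apply Theorem~\ref{th:WZ} to
$\vartheta$, and let $\gamma\to0$. The matching upper bound on the proportion is
Theorem~\ref{th:WZ} applied to $\theta$.
\end{proof}

We return to the NPMLE decision,
$\Delta_{\hat G}=(\delta_{\hat G}(Y_1),\dots,\delta_{\hat G}(Y_n))$. It is
equivariant, so its risk is the same at all arrangements and is at least
$R^*(\theta)$. Jiang and Zhang (2009) proved that its risk is at most
$nr(\Gn)+o(n)$, uniformly on $[-c,c]^n$. By \eqref{gap} and the continuity of
$W_G$, for bounded means Theorems~\ref{th:WZ} and~\ref{th:free} remain true with
$R(\theta,\Delta_{\hat G})$ in place of $R^*(\theta)$.

To summarize, for bounded means with $\Gn\Rightarrow G$, the optimality of the
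NPMLE decision can be stated with no oracle, no invariance requirement and no
prior. For $0<\eps<r(G)$, no procedure improves on it by $n\eps$ except on a
proportion $\exp\{-nW_G(\eps)+o(n)\}$ of the arrangements, and this proportion is
attained. For arbitrary means, the permutation oracle remains a bound outside an
exponentially small set. The best uniform exponent there is left open. It is at
least $c_0\eps^6$, and by Remark~\ref{re:two} it is not linear in $\eps$.

\appendix
\section{The constant $\kappa$ is stable}\label{app}

\begin{proposition}
Let $G_n\Rightarrow G$ be distributions on $[-c,c]$, where $G$ is not a point
mass. Then $\sup_{\tau}\liminf_n\kappa_\tau(G_n)\ge\kappa(G)$.
\end{proposition}

\begin{proof}
By dominated convergence, $A_G(H)$ and $D_\tau(H,G)$, $\tau>0$, are jointly
continuous in $(H,G)$. By data processing and lower semicontinuity, $D_\tau(H,G)$
increases to $D(H\|G)$ as $\tau\downarrow0$.

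Suppose the claim fails. Then there are $\kappa'<\kappa(G)$, a subsequence $G_k$,
and $H_k\ne G_k$, such that for each $\tau$ and all large $k$,
\begin{equation}\label{ratio}
  D_\tau(H_k,G_k)\le D_1(H_k,G_k)+\kappa'A_{G_k}(H_k).
\end{equation}
We may assume that $H_k\Rightarrow H$. If $H\ne G$, let $k\to\infty$ and then
$\tau\to0$. This gives $\kappa(G)\le\kappa'$, a contradiction.

So let $H=G$. Put $b_k^2=D_{1/2}(H_k,G_k)\to0$ and $e_k=(f_{H_k}-f_{G_k})/b_k$.
Let $\phi$ be the $N(0,1/2)$ density, so that
$b_ke_k=\phi*(\phi*H_k-\phi*G_k)$. The squared Hellinger distance is at most the
divergence. Hence, by Cauchy--Schwarz, for $j=0,1,2$,
\[
  |e_k^{(j)}(y)|\le\Bigl\{2\,(\phi^{(j)})^2*\phi*(H_k+G_k)(y)\Bigr\}^{1/2}
  \le Ce^{-y^2/3+C|y|}.
\]
Along a subsequence, $e_k\to e$ and $e_k'\to e'$ pointwise, and $\int e=0$. Write
$e=wf_G$. All the marginal densities are at least $C^{-1}e^{-y^2/2-c|y|}$, and
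$u\log u-u+1\le(u-1)^2$. So by dominated convergence,
\[
  \frac{A_{G_k}(H_k)}{b_k^2}
  =\int\frac{(e_k'-e_kf_{G_k}'/f_{G_k})^2}{f_{H_k}}\to a:=\int(w')^2f_G,\qquad
  \frac{D_1(H_k,G_k)}{b_k^2}\to d:=\frac12\int w^2f_G .
\]
By \eqref{ratio}, for every $\tau$,
\[
  \limsup_k b_k^{-2}D_\tau(H_k,G_k)\le\lambda:=d+\kappa'a .
\]
The choice $\tau=1/2$ shows that $\lambda\ge1$, so $w\ne0$. Since $w$ has mean
zero, it is not constant, and $a>0$.

Let $\psi$ be bounded and continuous, and let $\psi_\tau=\psi*N(0,1-\tau)$. Use
the test function $sb_k\psi_\tau$ in the variational formula for
$D_\tau(H_k,G_k)$, divide by $b_k^2$, and let $k\to\infty$. We get
\[
  s\int\psi e-\frac{s^2}2\operatorname{var}_{G*N(0,\tau)}(\psi_\tau)\le\lambda .
\]
Let $\tau\to0$ and maximize over $s$. Then
$(\int\psi e)^2\le2\lambda\operatorname{var}_G(\psi*\varphi)$. By the Riesz
representation theorem, there is $v\in L_2(G)$ with mean zero and
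$\int v^2dG\le2\lambda$, such that $\int\psi e=\int(\psi*\varphi)\,v\,dG$ for all
$\psi$. That is,
\[
  w(y)=\E_G\bigl(v(\xi)\mid Y=y\bigr),\qquad
  w'(y)=\operatorname{cov}_G\bigl(v(\xi),\xi\mid Y=y\bigr).
\]
If $v$ is bounded, take $dH=(1+sv)\,dG$ in the definition of $\kappa(G)$, and let
$s\to0$. This gives
\[
  \kappa(G)\le\frac{\frac12\int v^2dG-d}{a}\le\kappa' .
\]
The numerator and the denominator are continuous quadratic forms in
$v\in L_2(G)$. So the same inequality follows for an unbounded $v$ by truncation
and centering. This is again a contradiction.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on
first-order phase transitions. \emph{Comm. Math. Phys.} \textbf{130} 489--528.

Barron, A. and Hengartner, N. (1998). Information theory and superefficiency.
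\emph{Ann. Statist.} \textbf{26} 1800--1825.

Brown, L. D. and Greenshtein, E. (2009). Nonparametric empirical Bayes and
compound decision approaches to estimation of a high-dimensional vector of normal
means. \emph{Ann. Statist.} \textbf{37} 1685--1704.

Brown, L. D., Greenshtein, E. and Ritov, Y. (2013). The Poisson compound decision
problem revisited. \emph{J. Amer. Statist. Assoc.} \textbf{108} 741--749.

Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric
function estimation. \emph{Ann. Statist.} \textbf{25} 2607--2625.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions
for the compound decision problem. \emph{IMS Lecture Notes Monogr. Ser.}
\textbf{57} 266--275.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation
mixtures. arXiv:2408.09341.

Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound
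decision problem for two completely specified distributions. \emph{Ann. Math.
Statist.} \textbf{26} 37--51.

Ignatiadis, N. and Kankanala, S. (2026). Compound decisions and empirical Bayes
via Bayesian nonparametrics. arXiv:2602.20115.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes
estimation of normal means. \emph{Ann. Statist.} \textbf{37} 1647--1684.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates
and related Bayes' estimates. \emph{Univ. California Publ. Statist.} \textbf{1}
277--330.

Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures
and permutation-invariant decisions. arXiv:2509.12584.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and
compound decision problems. arXiv:2109.03943.

Ritov, Y. (2023). No need for an oracle: the nonparametric maximum likelihood
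decision in the compound decision problem is minimax. arXiv:2309.11401.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical
decision problems. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}
131--148.

Verd\'u, S. (2010). Mismatched estimation and relative entropy. \emph{IEEE Trans.
Inform. Theory} \textbf{56} 3712--3720.

Weinberger, M. J., Merhav, N. and Feder, M. (1994). Optimal sequential
probability assignment for individual sequences. \emph{IEEE Trans. Inform.
Theory} \textbf{40} 384--396.

Wyner, A. D. (1978). The rate-distortion function for source coding with side
information at the decoder II: general sources. \emph{Inform. Control}
\textbf{38} 60--80.

Wyner, A. D. and Ziv, J. (1976). The rate-distortion function for source coding
with side information at the decoder. \emph{IEEE Trans. Inform. Theory}
\textbf{22} 1--10.

\endgroup
\end{document}
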